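\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Limit Theorem\\ for Regularized Singular SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a primal-dual pair of semidefinite programs, neither of them strongly infeasible, and regularize both by positive definite shifts. Tsuchiya, Louren\c{c}o, Muramatsu and Okuno proved that the regularized optimal value has a limit when the shifts tend to zero in a fixed ratio, and that this limit varies monotonically with the ratio between the primal and dual optimal values. Their proof uses an analytic path of central points and the Tarski--Seidenberg theorem. We give a short proof that uses neither. A count of monomials shows that the optimal value satisfies a polynomial equation, and the intermediate value theorem then rules out oscillation. The only result quoted from optimization is strong duality under Slater's condition. We also determine exactly when the limit is continuous in the ratio. There is one exceptional case, and a $4\times4$ instance shows that it occurs.

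\medskip\noindent
{\bf keywords}: Semidefinite programs, singular problems, duality gaps, regularization, optimal value function
\end{abstract}

\section{Introduction}

When neither a semidefinite program (SDP) nor its dual is strongly feasible, their optimal values may differ. Unless one of them is strongly infeasible, arbitrarily small positive definite shifts make both strongly feasible and close the gap. It is natural to ask what the common value does as the shifts are removed.

Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} answered this question with no constraint qualification. The value has a limit along every ray in the quadrant of shift parameters, and the limit decreases from the primal to the dual optimal value as the ray turns.

The hard part is the existence of the limit. The proof in \cite{TLMO}, which is the only earlier one we know, fixes a barrier parameter and joins the corresponding central points of the shifted problems into a path. A nonsingularity theorem for the Jacobian and the implicit function theorem show that the path is analytic. The Tarski--Seidenberg theorem, applied to the path and its tangent, shows that the objective is eventually monotone along it. A second limiting argument then removes the barrier parameter. The two boundary rays are handled through the asymptotic duality theorem and Hoffman's lemma.

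We work with the optimal value directly, as a function of the cost matrix and the right-hand side. Complementary solutions have exactly as many free parameters as these data. The data and the optimal value together have one coordinate more, so they satisfy a polynomial equation. If the value oscillated along a ray, it would cross a fixed level on every nearby parallel line more often than the degree of that equation permits. This is the whole argument for an interior ray. On a boundary ray it is enough to exchange two infima or two suprema.

Section~\ref{sec:main} states the results and credits earlier work. Section~\ref{sec:prel} proves two lemmas, from which Section~\ref{sec:proof} derives the theorems. Section~\ref{sec:app} records the consequence for interior-point iterates, and Section~\ref{sec:ex} contains two examples.

\section{Main Results}\label{sec:main}

We keep the notation of \cite{TLMO}. Statement numbers for that paper refer to its March 2022 revision.

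\subsection{Setup and Terminology}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet S=\operatorname{tr}(XS)$. Fix $C,A_1,\dots,A_m\in\Sym^n$ and $b\in\R^m$, and write $A(X)=(A_i\bullet X)_{i=1}^m$ and $A^*y=\sum_i y_iA_i$. Fix also $I_p\succ0$ and $I_d\succ0$. For $\eps,\eta\ge0$ consider
\begin{align*}
\bP(\eps,\eta):&\quad \min_X\ (C+\eps I_d)\bullet X &&\text{s.t. } A(X)=b+\eta A(I_p),\ X\succeq0,\\
\bD(\eps,\eta):&\quad \max_{y,S}\ (b+\eta A(I_p))^Ty &&\text{s.t. } S=C+\eps I_d-A^*y,\ S\succeq0.
\end{align*}
The original problems are $\bP=\bP(0,0)$ and $\bD=\bD(0,0)$. Their optimal values are $v(\bP)$ and $v(\bD)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Limits and continuity are understood in $[-\infty,+\infty]$.

The equations of each problem confine its matrix variable to an affine space. The problem is \emph{strongly feasible} if this space contains a positive definite matrix. It is \emph{asymptotically feasible} if the space is nonempty and at distance zero from the semidefinite cone, and \emph{strongly infeasible} otherwise. An infeasible but asymptotically feasible problem is \emph{weakly infeasible}. The pair $(\bP,\bD)$ is \emph{asymptotically pd-feasible} if both members are asymptotically feasible.

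For such a pair, $\bP(\eps,\eta)$ is strongly feasible when $\eta>0$: add $\eta I_p$ to a solution of $A(X)=b$ that is close enough to the cone. Likewise $\bD(\eps,\eta)$ is strongly feasible when $\eps>0$. By strong duality (Section~\ref{sec:sd}), the two problems have a common optimal value $v(\eps,\eta)$ whenever $(\eps,\eta)\ne(0,0)$.

\subsection{Main Results}

The first result is \cite[Theorem~1]{TLMO}.

\begin{theorem}\label{thm:limit}
Suppose that $(\bP,\bD)$ is asymptotically pd-feasible. For all $\alpha,\beta\ge0$, not both zero, the limit
\[
w(\alpha,\beta)\equiv\lim_{t\downarrow0}v(t\alpha,t\beta)
\]
exists in $[-\infty,+\infty]$.
\end{theorem}

The second corresponds to \cite[Theorems~2 and~4]{TLMO}. For $\theta\in[0,\pi/2]$, put $v_a(\theta)\equiv w(\cos\theta,\sin\theta)$.

\begin{theorem}\label{thm:shape}
Suppose that $(\bP,\bD)$ is asymptotically pd-feasible. Then:
\begin{enumerate}
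\item $v_a(0)=v(\bP)$ and $v_a(\pi/2)=v(\bD)$.
\item $v_a$ is nonincreasing on $[0,\pi/2]$.
\item $w(1,\cdot)$ is convex and $w(\cdot,1)$ is concave on $[0,\infty)$.
\item $v_a$ is continuous at $\theta_0\in(0,\pi/2)$ unless
\begin{equation}\label{eq:jump}
v_a=+\infty\ \text{ on }[0,\theta_0)\qquad\text{and}\qquad v_a=-\infty\ \text{ on }(\theta_0,\pi/2].
\end{equation}
In particular, $v_a$ is continuous on $(0,\pi/2)$ if $\bP$ or $\bD$ is feasible.
\end{enumerate}
\end{theorem}

Theorem~2 of \cite{TLMO} asserts continuity on $(0,\pi/2)$ without the exception \eqref{eq:jump}. Example~1 below shows that this assertion is false in that generality. Since \eqref{eq:jump} is incompatible with continuity, item~4 gives continuity in every case where it is true. All other assertions of the three cited theorems are proved under their original hypotheses.

\subsection{Related Work}

The sequel \cite{TLMO2} takes the existence of $v_a$ from \cite{TLMO}. For feasible pairs it proves continuity at $0$ and $\pi/2$ when the singularity degrees are one, and it shows that endpoint continuity can fail otherwise.

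The algebraic nature of optimal values is well known; see Nie, Ranestad and Sturmfels \cite{NRS} and Rostalski and Sturmfels \cite[Section~3]{RS}. Our parametrization of complementary pairs is a coordinate form of the construction in \cite[Lemma~6]{NRS}, attributed there to Kempf. The dimension count appears in the proof of \cite[Theorem~7]{NRS}. Counting monomials is the classical way to see that $N+1$ polynomials in $N$ variables are algebraically dependent. Thus Lemma~\ref{lem:poly} is not new, and neither is Lemma~\ref{lem:cont}, a standard stability fact. We prove both in full. Our contribution is to derive Theorem~\ref{thm:limit} from these two facts alone.

Item~1 of Theorem~\ref{thm:shape} is a form of Duffin's asymptotic duality \cite{Duffin}. The May 2021 revision of \cite{TLMO} reports that the first version of that paper also obtained it from Slater's theorem. For items~2 and~3 we follow the idea of \cite[Proposition~2 and Theorem~4]{TLMO} and \cite[Proposition~3.2]{TLMO2}, which is to pass the corresponding properties of $v$ to the limit.

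\section{Preliminaries}\label{sec:prel}

Asymptotic feasibility gives $b=A(X_0)$ for some $X_0$. The equations of $\bP(\eps,\eta)$ then say that $X-X_0-\eta I_p$ is orthogonal to the span of the $A_i$, and the dual objective is $(X_0+\eta I_p)\bullet A^*y$. Discarding redundant $A_i$ therefore changes no optimal value or feasibility status. From now on we assume that $A$ is surjective.

We keep $A$ fixed and let the remaining data range over $E=\Sym^n\times\R^m$. For $u=(G,h)\in E$, let $\bP_u$ and $\bD_u$ be $\bP$ and $\bD$ with $(C,b)$ replaced by $(G,h)$.

\subsection{Strong Duality}\label{sec:sd}

\noindent{\bf Strong Duality Theorem} (e.g., \cite[Theorem~2.4.1]{BN}).
\emph{If one of $\bP_u$, $\bD_u$ is strongly feasible, then their optimal values are equal, and the other problem attains this value when it is finite.}

\medskip
Let $\Omega$ be the set of $u\in E$ for which both problems are strongly feasible. For $u\in\Omega$ the common value $V(u)$ is finite and attained on both sides. Optimal solutions satisfy $X\bullet S=G\bullet X-h^Ty=0$, and hence $XS=0$.

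\begin{lemma}\label{lem:cont}
The set $\Omega$ is open and $V$ is continuous on it.
\end{lemma}

\begin{proof}
Let $u=(G,h)\in\Omega$ and $\lambda_1<V(u)<\lambda_2$. Moving optimal solutions slightly towards positive definite feasible ones, we find $X$ and $y$ with
\[
X\succ0,\quad A(X)=h,\quad G\bullet X<\lambda_2,\qquad G-A^*y\succ0,\quad h^Ty>\lambda_1 .
\]
Let $R$ be a linear right inverse of $A$. If $u'=(G',h')$ is near $u$, then $X+R(h'-h)$ and $y$ satisfy the same conditions for $u'$. Hence $u'\in\Omega$ and $\lambda_1<V(u')<\lambda_2$.
\end{proof}

\subsection{A Polynomial Equation for the Optimal Value}

\begin{lemma}\label{lem:poly}
There is a nonzero polynomial $Q$ on $E\times\R$ such that $Q(u,V(u))=0$ for all $u\in\Omega$.
\end{lemma}

\begin{proof}
Put $N=\dim E$. For $u\in\Omega$, optimal solutions $X$ and $(y,S)$ satisfy
\begin{equation}\label{eq:graph}
(u,V(u))=\bigl(S+A^*y,\ A(X),\ A(X)^Ty\bigr).
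\end{equation}
Let $r=\operatorname{rank}X$. By column reduction, there are a permutation matrix $\Pi$ and $B\in\R^{(n-r)\times r}$ such that the columns of
\[
K=\Pi\begin{pmatrix}I\\ B\end{pmatrix}\qquad\text{and}\qquad L=\Pi\begin{pmatrix}-B^T\\ I\end{pmatrix}
\]
are bases of the range of $X$ and of its orthogonal complement, respectively. (Empty blocks are allowed.) As $XS=0$, this complement contains the range of $S$. Therefore
\[
X=KYK^T,\qquad S=LZL^T\qquad\text{for some }Y\in\Sym^r,\ Z\in\Sym^{n-r}.
\]
The blocks $Y,B,Z$ fill one symmetric $n\times n$ matrix, so $(Y,B,Z,y)$ has $N$ free entries. By \eqref{eq:graph}, the graph of $V$ is covered by the images of finitely many polynomial maps $f=(f_0,\dots,f_N):\R^N\to\R^{N+1}$ of degree at most $4$, one for each $(r,\Pi)$.

For each such $f$, the $(k+1)^{N+1}$ products $f_0^{j_0}\cdots f_N^{j_N}$ with $0\le j_i\le k$ have degree at most $4(N+1)k$. They lie in a space of dimension at most $(4(N+1)k+1)^N$, so they are linearly dependent for large $k$. A linear dependence is a nonzero polynomial vanishing on the image of $f$. Let $Q$ be the product of these polynomials over all $(r,\Pi)$.
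\end{proof}

\subsection{Convex Functions with Infinite Values}\label{sec:cvx}

A function $g$ from an interval to $[-\infty,+\infty]$ is \emph{convex} if its epigraph is convex. Equivalently, for real $a,a'$ and $0<s<1$, the inequalities $g(x)<a$ and $g(x')<a'$ imply $g(sx+(1-s)x')\le sa+(1-s)a'$. This condition passes to pointwise limits.

If $g$ is convex and $g<+\infty$ on an open interval $J$, then $g$ is continuous on $J$. This is familiar when $g$ is finite on $J$. If $g(x)=-\infty$ for some $x\in J$, letting $a\to-\infty$ shows that $g=-\infty$ throughout $J$.

\section{Proof of the Main Results}\label{sec:proof}

The feasible set $F_P(\eta)$ of $\bP(\eps,\eta)$ does not depend on $\eps$, and the feasible set $F_D(\eps)$ of $\bD(\eps,\eta)$ does not depend on $\eta$. On the latter, $A(I_p)^Ty=I_p\bullet(C+\eps I_d-S)$. So for $(\eps,\eta)\neq(0,0)$ we have
\begin{align}
v(\eps,\eta)&=\inf_{X\in F_P(\eta)}\bigl(C\bullet X+\eps\,I_d\bullet X\bigr),\label{eq:inf}\\
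v(\eps,\eta)&=\sup_{(y,S)\in F_D(\eps)}\bigl(b^Ty-\eta\,I_p\bullet S\bigr)+\eta\,I_p\bullet(C+\eps I_d).\label{eq:sup}
\end{align}
Here $I_d\bullet X\ge0$ and $I_p\bullet S\ge0$, and the last term of \eqref{eq:sup} tends to zero with $(\eps,\eta)$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Boundary rays.} By \eqref{eq:inf}, $v(\eps,0)$ is nondecreasing in $\eps$. Exchanging two infima gives
\begin{equation}\label{eq:endP}
\lim_{\eps\downarrow0}v(\eps,0)=\inf_{X\in F_P(0)}\ \inf_{\eps>0}\bigl(C\bullet X+\eps\,I_d\bullet X\bigr)=v(\bP).
\end{equation}
The supremum in \eqref{eq:sup} is nonincreasing in $\eta$, so in the same way
\begin{equation}\label{eq:endD}
\lim_{\eta\downarrow0}v(0,\eta)=\sup_{(y,S)\in F_D(0)}\ \sup_{\eta>0}\bigl(b^Ty-\eta\,I_p\bullet S\bigr)=v(\bD).
\end{equation}
Both identities remain valid for empty feasible sets.

\emph{Interior rays.} Let $\alpha,\beta>0$, and put $u_0=(C,b)$ and $e=(\alpha I_d,\beta A(I_p))$. For $t>0$ we have $u_0+te\in\Omega$ and $v(t\alpha,t\beta)=V(u_0+te)$.

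Suppose that the limit does not exist. Since $Q\neq0$, the polynomial $Q(\cdot,\lambda)$ vanishes identically for only finitely many $\lambda$. We can therefore choose $\lambda\in\R$ with $q\equiv Q(\cdot,\lambda)\ne0$ and
\[
\liminf_{t\downarrow0}V(u_0+te)<\lambda<\limsup_{t\downarrow0}V(u_0+te).
\]
Let $d=\deg q$, and pick $t_0>t_1>\dots>t_{d+1}>0$ at which $V(u_0+te)-\lambda$ is alternately positive and negative. By Lemma~\ref{lem:cont} and compactness of $[t_{d+1},t_0]$, there is a neighborhood $U$ of $u_0$ in $E$ such that, for every $u\in U$, the segment $\{u+te: t_{d+1}\le t\le t_0\}$ lies in $\Omega$ and the signs of $V(u+t_je)-\lambda$ still alternate.

Fix $u\in U$. The intermediate value theorem gives $d+1$ distinct values of $t$ with $V(u+te)=\lambda$. By Lemma~\ref{lem:poly}, each is a root of $t\mapsto q(u+te)$. This polynomial has degree at most $d$, so it is zero, and in particular $q(u)=0$. Thus $q$ vanishes on $U$, contradicting $q\ne0$.
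\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Item~1 is \eqref{eq:endP} and \eqref{eq:endD}.

Substitute $(\eps,\eta)=(t\alpha,t\beta)$ in \eqref{eq:inf} and \eqref{eq:sup}. The infimum is taken over nondecreasing affine functions of $\alpha$, and the supremum over nonincreasing affine functions of $\beta$. Letting $t\downarrow0$, we find that $w$ is nondecreasing and concave in $\alpha$, and nonincreasing and convex in $\beta$. This proves item~3. It also proves item~2, since for $\theta<\theta'$
\[
w(\cos\theta,\sin\theta)\ge w(\cos\theta,\sin\theta')\ge w(\cos\theta',\sin\theta').
\]

For item~4, rescaling $t$ gives $v_a(\theta)=w(1,\tan\theta)=w(\cot\theta,1)$ on $(0,\pi/2)$. If \eqref{eq:jump} fails, then by item~2 either $v_a<+\infty$ near $\theta_0$ or $v_a>-\infty$ near $\theta_0$. Section~\ref{sec:cvx}, applied to $w(1,\cdot)$ in the first case and to $-w(\cdot,1)$ in the second, gives continuity at $\theta_0$. Finally, by item~1, \eqref{eq:jump} forces both $\bP$ and $\bD$ to be infeasible.
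\end{proof}

\noindent{\bf Remark.}
A reader willing to quote the Tarski--Seidenberg theorem can treat interior rays by a standard argument of real algebraic geometry. By \eqref{eq:inf}, the set $\{t>0: v(t\alpha,t\beta)<\lambda\}$ is the projection of a semialgebraic set. It is therefore a finite union of points and intervals, which excludes oscillation across $\lambda$. That argument leaves the essential finiteness statement to quantifier elimination, whereas the proof above obtains it from linear algebra.

\section{Application to Infeasible Interior-point Algorithms}\label{sec:app}

The limit theorem enters the analysis of algorithms in \cite{TLMO} through the following consequence.

\begin{corollary}
Suppose that $(\bP,\bD)$ is asymptotically pd-feasible, and let $\theta\in[0,\pi/2]$. Let $X^k$ and $(y^k,S^k)$ be feasible for $\bP(t^k\cos\theta,t^k\sin\theta)$ and $\bD(t^k\cos\theta,t^k\sin\theta)$, where $t^k>0$. If $t^k\to0$ and $X^k\bullet S^k\to0$, then their objective values in these problems both tend to $v_a(\theta)\in[v(\bD),v(\bP)]$.
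\end{corollary}

\begin{proof}
The two values differ by $X^k\bullet S^k$ and enclose $v(t^k\cos\theta,t^k\sin\theta)$. Apply Theorems~\ref{thm:limit} and~\ref{thm:shape}.
\end{proof}

That particular algorithms drive $t^k$ and $X^k\bullet S^k$ to zero is a separate matter. It is discussed in \cite[Section~5 and Appendix~B]{TLMO}, and we do not revisit it.

\section{Examples}\label{sec:ex}

The first example realizes the exception \eqref{eq:jump}. The second shows that monotonicity and convexity alone cannot replace Lemma~\ref{lem:poly}.

\medskip\noindent{\bf Example 1.}
Let $n=4$ and $I_p=I_d=I$, and let $\bP$ be
\[
\min\ x_{22}+2x_{34}\quad\text{s.t.}\quad x_{11}=0,\ \ x_{12}=1,\ \ x_{33}=1,\ \ X\succeq0 .
\]
Its dual $\bD$ is
\[
\max\ y_2+y_3\quad\text{s.t.}\quad
S=\begin{pmatrix}-y_1&-y_2/2&0&0\\-y_2/2&1&0&0\\0&0&-y_3&1\\0&0&1&0\end{pmatrix}\succeq0 .
\]
Both are infeasible, because $x_{11}=0$, $x_{12}=1$ and $s_{44}=0$, $s_{34}=1$. Both become feasible when the zero diagonal entry is replaced by any $\delta>0$, so both are weakly infeasible.

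Let $\eps,\eta>0$. The equations of $\bP(\eps,\eta)$ are $x_{11}=\eta$, $x_{12}=1$ and $x_{33}=1+\eta$, and its objective equals
\[
(1+\eps)x_{22}+2x_{34}+\eps x_{44}+\eps(1+2\eta).
\]
Semidefiniteness requires $x_{22}\ge1/\eta$ and $x_{44}\ge x_{34}^2/(1+\eta)$, and a block diagonal $X$ attains both bounds. The best choice of $x_{34}$ is then $-(1+\eta)/\eps$, so
\[
v(\eps,\eta)=\frac{1+\eps}{\eta}-\frac{1+\eta}{\eps}+\eps(1+2\eta).
\]
For $\alpha,\beta>0$ this gives $v(t\alpha,t\beta)=(1/\beta-1/\alpha)/t+O(1)$, while $v(t,t)=t(1+2t)$. Hence
\[
v_a(\theta)=\begin{cases}+\infty,&0\le\theta<\pi/4,\\ 0,&\theta=\pi/4,\\ -\infty,&\pi/4<\theta\le\pi/2.\end{cases}
\]
The convexity argument in \cite{TLMO} yields continuity of $w(1,\cdot)$ on the interior of the set where it is less than $+\infty$. Here that interior is $(1,\infty)$ and not $(0,\infty)$.

\medskip\noindent{\bf Example 2.}
Let $\varphi(\eps)=\sqrt{\eps}\,(10+\sin\log\eps)$ for $\eps>0$. Then
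\begin{align*}
\varphi'(\eps)&=\eps^{-1/2}\bigl(5+\tfrac12\sin\log\eps+\cos\log\eps\bigr)>0,\\
\varphi''(\eps)&=-\tfrac54\,\eps^{-3/2}\,(2+\sin\log\eps)<0 .
\end{align*}
On the open quadrant, $g(\eps,\eta)=\varphi(\eps)/\sqrt{\eta}$ is therefore increasing and concave in $\eps$, and decreasing and convex in $\eta$. Yet $g(t,t)=10+\sin\log t$ has no limit as $t\downarrow0$.

\section{Concluding Discussion}

The existence of the directional limit rests on two properties of strongly feasible problems: their optimal value is continuous in the data, and it satisfies one polynomial equation. No information about the behavior of solutions near the singular problem is needed. Indeed, the argument for interior rays shows that $V$ has a limit at each end of any open segment contained in $\Omega$. Positive definiteness of $I_p$ and $I_d$ serves to place the rays in $\Omega$ and to fix the signs in \eqref{eq:inf} and \eqref{eq:sup}, and those two formulas give the rest.

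\end{document}
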